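\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\title{\bf A Short Proof of Asymptotic Equivalence for Online-Updated
Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Schifano, Wu, Wang, Yan and Chen that
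the cumulatively updated estimating equation (CUEE) estimator for a data stream
is asymptotically equivalent to the full-data estimator. The theorem follows
from one deterministic inequality: once the subset errors are small, the two
estimators differ by at most a constant times the square of the largest subset
error. The constant is independent of the number of subsets because the $k$th
subset moves a certain running mean with a weight of order $k^{-2}$.
Probability enters only through a single union bound. The argument also supplies
the uniformity over accumulation points that the original induction leaves open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many large datasets arrive one block at a time, and each block must be
summarized and discarded before the next is read. In a nonlinear model the
summaries lose information, so one would like to know that the final estimate is
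asymptotically as good as the one computed from all of the data.

For estimating equations (EE), \citet{LinXi} answered this question in the
divide-and-conquer setting. \citet{Schifano} introduced the CUEE estimator,
which linearizes each subset's estimating function at an intermediary estimator
built from the stream so far. Their Theorem~3.2 states that it lies within
$o_P(N^{-1/2})$ of the EE estimator based on all $N$ observations, even when the
number of subsets grows polynomially. Later work obtained guarantees for other
updating rules, notably renewable estimation \citep{LuoSong}. A recurring
difficulty is that an induction along the stream can lose a constant factor at
each step. \citet{Gao} discuss this loss for the renewable lasso and remove it by
modifying the estimator.

The only earlier proof of the CUEE theorem that we know is that of
\citet{Schifano}. It derives a recursion linking two consecutive intermediary
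estimators and two consecutive subset estimators, and then carries four tail
probabilities through an induction. We dispense with both steps by following the
\emph{running weighted mean} of the intermediary estimators. A new subset
estimate is averaged twice before it reaches this mean, each time with weight
$O(1/k)$. Since $\sum k^{-2}<\infty$, a scalar inequality controls the whole
stream. The remaining ingredients are not new. The final Taylor expansion and
union bound follow \citet{Schifano}, who build on \citet{LinXi}. The product
bound is the discrete Gronwall argument, and the full-data root is located by the
usual monotonicity argument \citep[cf.][]{FK}. All are written out below.

Section~\ref{sec:ee} defines the estimators and states the results, and
Section~\ref{sec:disc} compares the two arguments. The complete proof of the
theorem is Part~A of the Supplementary Material, which follows the references.

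\section{Online Updating for Estimating Equations}\label{sec:ee}

\subsection{Notation and Preliminaries}

The stream consists of $K$ subsets $\{\z_{ki},\ i=1,\ldots,n\}$,
$k=1,\ldots,K$, so that $N=nK$. Let $\psi(\z,\bbeta)\in\mathbb{R}^p$ be an
estimating function for a parameter $\bbeta\in\mathbb{R}^p$ with true value
$\bbeta_0$, and put
\[
M_{n,k}(\bbeta)=\sum_{i=1}^n\psi(\z_{ki},\bbeta),\qquad
\A_{n,k}(\bbeta)=-\frac{\partial M_{n,k}(\bbeta)}{\partial\bbeta},\qquad
M(\bbeta)=\sum_{k=1}^K M_{n,k}(\bbeta).
\]
The subset estimator $\hat\bbeta_{n,k}$ is a root of $M_{n,k}$, and the
full-data estimator $\hat\bbeta_N$ is a root of $M$. We write $\|\cdot\|$ for the
Euclidean norm and its operator norm.

\subsection{Online Updating}

Starting from $\tilde\A_0=\bzero$, the intermediary estimators are defined
recursively by
\begin{equation}\label{eq:check}
\check\bbeta_{n,k}=(\tilde\A_{k-1}+\A_{n,k})^{-1}
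\Big(\sum_{\ell=1}^{k-1}\tilde\A_{n,\ell}\check\bbeta_{n,\ell}
+\A_{n,k}\hat\bbeta_{n,k}\Big),
\end{equation}
where $\A_{n,k}=\A_{n,k}(\hat\bbeta_{n,k})$,
$\tilde\A_{n,k}=\A_{n,k}(\check\bbeta_{n,k})$ and
$\tilde\A_k=\sum_{\ell=1}^k\tilde\A_{n,\ell}$. The CUEE estimator is
\begin{equation}\label{eq:cuee}
\tilde\bbeta_K=\tilde\A_K^{-1}\sum_{k=1}^K
\big\{\tilde\A_{n,k}\check\bbeta_{n,k}+M_{n,k}(\check\bbeta_{n,k})\big\}.
\end{equation}
If an inverse fails to exist, $\tilde\bbeta_K$ may be given any value.

\subsection{Asymptotic Results}

We use the conditions of \citet{Schifano}, with their labels. As there, positive
(semi)definite matrices are symmetric, and the constants and neighborhoods do not
depend on $n$ or $k$.

\begin{itemize}
\item[(C1)] $\psi(\z,\bbeta)$ is measurable in $\z$ and of class $C^2$ in
$\bbeta$.
\item[(C2)] Every $-\partial\psi(\z_{ki},\bbeta)/\partial\bbeta$ is positive
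semidefinite. For large $n$, $\A_{n,k}(\bbeta)$ is positive definite near
$\bbeta_0$.
\item[(C4')] For some positive definite $\bLambda_1$ and $\bLambda_2$, the bounds
$\bLambda_1\le n^{-1}\A_{n,k}(\bbeta)\le\bLambda_2$, $k=1,\ldots,K$, hold
throughout a neighborhood of $\bbeta_0$.
\item[(C5)] Throughout a neighborhood of $\bbeta_0$, the Hessian in $\bbeta$ of
every coordinate $\psi_j(\z_{ki},\bbeta)$ has norm at most a constant $L$.
\item[(C6)] For some $\alpha\in(1/4,1/2)$ and each $\eta>0$, there is a constant
$C_\eta$ with
$P(n^\alpha\|\hat\bbeta_{n,k}-\bbeta_0\|>\eta)\le C_\eta n^{2\alpha-1}$ for all
$k$.
\end{itemize}

\begin{thm}[\citealp{Schifano}]\label{thm:main}
Assume (C1), (C2), (C4'), (C5) and (C6), and let $K=O(n^\gamma)$ with
$0<\gamma<\min\{1-2\alpha,\,4\alpha-1\}$. Then, for every $\delta>0$,
\[
P\big(\sqrt N\,\|\tilde\bbeta_K-\hat\bbeta_N\|>\delta\big)\to0
\qquad\text{as } n\to\infty .
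\]
\end{thm}

We deduce the theorem from a bound for each individual dataset. Fix a closed ball
$\ball$, with center $\bbeta_0$ and radius $r>0$, on which (C4') and (C5) hold.
Let $\lambda_1$ be the smallest eigenvalue of $\bLambda_1$ and $\lambda_2$ the
largest eigenvalue of $\bLambda_2$, and set
\[
\kappa=\lambda_2/\lambda_1,\qquad c=(1+\kappa)e^{2\kappa^2},\qquad
\eps=\max_{1\le k\le K}\|\hat\bbeta_{n,k}-\bbeta_0\|.
\]

\begin{prop}\label{prop:det}
Assume (C1), (C2), (C4') and (C5). For any $K$, if $c\eps\le r$, then the
inverses in \eqref{eq:check} and \eqref{eq:cuee} exist and
\[
\|\tilde\bbeta_K-\hat\bbeta_N\|\le C\eps^2,
\qquad\text{where } C=2\sqrt p\,Lc^2/\lambda_1 .
\]
\end{prop}

\begin{remark}
Condition (C2) serves only to exclude roots of $M$ outside $\ball$. If
$\hat\bbeta_N$ is assumed to be consistent, as in the discussion preceding the
original theorem, then (C2) can be dropped. In particular, the result also holds
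for a consistent root when (C2) is imposed only near $\bbeta_0$.
\end{remark}

\begin{remark}\label{rem:wide}
The same argument allows longer streams when the subset estimators have the usual
mean square rate. If (C6) is replaced by
$\max_k E\min\{\|\hat\bbeta_{n,k}-\bbeta_0\|^2,1\}=O(1/n)$, the conclusion of
Theorem~\ref{thm:main} holds whenever $K=o(n)$. This is shown in Part~B of the
Supplementary Material and is not needed for the theorem.
\end{remark}

\section{Discussion}\label{sec:disc}

We reduced the CUEE theorem to a deterministic inequality whose constant does not
involve $n$ or $K$. The proof needs no tail bound for the intermediary or
full-data estimators, and it uses (C6) at the single value $\eta=1$.

The reduction also avoids two difficulties in the original argument, as it
appears in Section~E of the supplement to the May 2015 arXiv version of
\citet{Schifano}. First, the induction there gives a tail bound
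$O(n^{2\alpha-1})$ for each fixed $k$. Its recursion multiplies the previous
error bound by at least $1+\kappa$, so the implied constant depends on $k$,
whereas the subsequent sum over $K\to\infty$ subsets treats it as uniform. Here
the factor $1+\kappa$ is replaced by $1+\kappa^2/k^2$, whose product converges.
Second, that induction uses $\|(\A+\B)^{-1}\A\|\le1$ for positive definite $\A$
and $\B$. This can fail when the matrices do not commute:
\[
\A=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad
\B=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad
(\A+\B)^{-1}\A\begin{pmatrix}1\\0\end{pmatrix}
=\begin{pmatrix}1/2\\1\end{pmatrix}.
\]
Our proof uses only the eigenvalue bounds in (C4').

We have not tried to optimize $c$. Its size is irrelevant to the limit theorem,
but a better dependence on $\kappa$ would be needed before
Proposition~\ref{prop:det} could guide the choice of subset size in practice.

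\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section*{A: Proof of Theorem \ref{thm:main}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Translating the parameter translates every estimator by the same vector, so we
take $\bbeta_0=\bzero$. By (C4'), each matrix $\bH=\A_{n,\ell}(\bbeta)$ with
$\bbeta\in\ball$ satisfies
\begin{equation}\label{eq:H}
\bv'\bH\bv\ge n\lambda_1\|\bv\|^2\ \text{ for all }\bv,
\qquad \|\bH\|\le n\lambda_2 .
\end{equation}
A sum $\bS$ of $k$ such matrices therefore has
$\|\bS^{-1}\|\le(kn\lambda_1)^{-1}$, and so
\begin{equation}\label{eq:weight}
\|\bS^{-1}\bH\|\le\kappa/k .
\end{equation}

\noindent\textbf{Proof of Proposition \ref{prop:det}}

\smallskip
\noindent\textit{Step 1: $\|\check\bbeta_{n,k}\|\le c\eps$ for all $k$.}
Every $\hat\bbeta_{n,k}$ lies in $\ball$, since $\eps\le r$. Define the running
mean by $\m_0=\bzero$ and
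$\m_k=\tilde\A_k^{-1}\sum_{\ell\le k}\tilde\A_{n,\ell}\check\bbeta_{n,\ell}$.
Substituting $\tilde\A_{k-1}\m_{k-1}$ for the sum over $\ell<k$, both in
\eqref{eq:check} and in this definition, gives
\begin{align}
\check\bbeta_{n,k}-\m_{k-1}
 &=(\tilde\A_{k-1}+\A_{n,k})^{-1}\A_{n,k}\,(\hat\bbeta_{n,k}-\m_{k-1}),
 \label{eq:first}\\
\m_k-\m_{k-1}
 &=\tilde\A_k^{-1}\tilde\A_{n,k}\,(\check\bbeta_{n,k}-\m_{k-1}).
 \label{eq:second}
\end{align}
We prove the claim by induction, together with
\begin{equation}\label{eq:product}
d_k:=\|\m_k\|+\eps\ \le\
\eps\prod_{\ell=1}^k\Big(1+\frac{\kappa^2}{\ell^2}\Big).
\end{equation}
This holds for $k=0$, and the product never exceeds $e^{2\kappa^2}$ because
$\sum\ell^{-2}<2$. At stage $k$ the earlier intermediary estimators lie in
$\ball$, so \eqref{eq:weight} applies to \eqref{eq:first} and gives
$\|\check\bbeta_{n,k}-\m_{k-1}\|\le(\kappa/k)d_{k-1}$. Hence
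$\|\check\bbeta_{n,k}\|\le(1+\kappa)d_{k-1}\le c\eps\le r$. Now
\eqref{eq:weight} applies to \eqref{eq:second} as well, and gives
$d_k\le(1+\kappa^2/k^2)d_{k-1}$. This completes the induction and shows that each
inverse exists when it is needed.

\medskip
\noindent\textit{Step 2: $\|\hat\bbeta_N\|\le\kappa\eps$.}
Let $\bb=t\hat\bbeta_N$, with $t\in(0,1]$ as large as possible subject to
$\bb\in\ball$. By (C2), the function $s\mapsto\bb'M(s\hat\bbeta_N)$ is
nonincreasing. It vanishes at $s=1$, so $\bb'M(\bb)\ge0$. (If
$\hat\bbeta_N\in\ball$, this holds without (C2).) Since
$M_{n,k}(\hat\bbeta_{n,k})=\bzero$, we have
$M_{n,k}(\bb)=\bH_k(\hat\bbeta_{n,k}-\bb)$, where $\bH_k$ is the average of
$\A_{n,k}(\cdot)$ over the segment from $\hat\bbeta_{n,k}$ to $\bb$. This average
satisfies \eqref{eq:H}, so
\begin{equation}\label{eq:root}
0\le\sum_{k=1}^K\bb'\bH_k(\hat\bbeta_{n,k}-\bb)
\le N\|\bb\|\,(\lambda_2\eps-\lambda_1\|\bb\|).
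\end{equation}
Thus $\|\bb\|\le\kappa\eps\le\kappa r/c<r$, which forces $t=1$.

\medskip
\noindent\textit{Step 3: Taylor expansion.}
From \eqref{eq:cuee} and $M(\hat\bbeta_N)=\bzero$,
\[
\tilde\bbeta_K-\hat\bbeta_N=\tilde\A_K^{-1}\sum_{k=1}^K
\big\{M_{n,k}(\check\bbeta_{n,k})
-\tilde\A_{n,k}(\hat\bbeta_N-\check\bbeta_{n,k})-M_{n,k}(\hat\bbeta_N)\big\}.
\]
Each summand is, up to sign, a first-order Taylor remainder between two points of
$\ball$ that are at most $2c\eps$ apart, by Steps 1 and 2. By (C5), each of its
$p$ coordinates is at most $\frac12nL(2c\eps)^2$ in absolute value. As
$\|\tilde\A_K^{-1}\|\le(Kn\lambda_1)^{-1}$, we obtain
$\|\tilde\bbeta_K-\hat\bbeta_N\|\le C\eps^2$.\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}

\smallskip
\noindent By (C6) with $\eta=1$ and a union bound,
\[
P(\eps>n^{-\alpha})\le C_1Kn^{2\alpha-1}=O(n^{\gamma+2\alpha-1})\to0 .
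\]
On the event $\eps\le n^{-\alpha}$, Proposition~\ref{prop:det} applies once
$cn^{-\alpha}\le r$, and gives
\[
\sqrt N\,\|\tilde\bbeta_K-\hat\bbeta_N\|\le C\sqrt{nK}\,n^{-2\alpha}
=O\big(n^{(1+\gamma-4\alpha)/2}\big).
\]
This nonrandom bound is eventually less than $\delta$, because
$\gamma<4\alpha-1$.\hfill$\blacksquare$

\section*{B: Proof of Remark \ref{rem:wide}}

Again take $\bbeta_0=\bzero$, and write $\eps_k=\|\hat\bbeta_{n,k}\|$. By
Markov's inequality and a union bound, the event $G=\{\eps\le\min(1,r/c)\}$ has
$P(G^c)=O(K/n)\to0$. On $G$ the proof of Proposition~\ref{prop:det} applies.
Keeping $\eps_k$ in place of $\eps$ when bounding \eqref{eq:first},
\eqref{eq:second} and \eqref{eq:root}, we get
\begin{gather*}
\|\check\bbeta_{n,k}\|\le(1+\kappa)\|\m_{k-1}\|+\frac{\kappa\eps_k}{k},
\qquad
\|\hat\bbeta_N\|\le\frac{\kappa}{K}\sum_{k=1}^K\eps_k,\\
\|\m_k\|\le\Big(1+\frac{\kappa^2}{k^2}\Big)\|\m_{k-1}\|
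+\frac{\kappa^2\eps_k}{k^2}.
\end{gather*}
Iterating the last inequality gives
$\|\m_k\|\le\kappa^2e^{2\kappa^2}\sum_{\ell\le k}\eps_\ell/\ell^2$. Put
$T=\sum_{k=1}^K(k^{-2}+K^{-1})\eps_k^2$. By the Cauchy--Schwarz inequality,
$\|\hat\bbeta_N\|$ and all $\|\check\bbeta_{n,k}\|$ are at most $c_1\sqrt T$,
where $c_1$ depends only on $\kappa$. Step~3 then gives
$\|\tilde\bbeta_K-\hat\bbeta_N\|\le2\sqrt p\,Lc_1^2T/\lambda_1$ on $G$. The
weights in $T$ sum to less than $3$, so
$E(\sqrt N\,T\,1_G)=O(\sqrt{K/n})\to0$. Markov's inequality completes the
proof.\hfill$\blacksquare$

\end{document}
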